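# Convergence of three-step iterations for total asymptotically nonexpansive mappings in Hilbert spaces beyond the summability condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $T$ be a continuous $(\{\mu_n\},\{\nu_n\},\zeta)$-total asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space. Suppose that $T$ has a fixed point, $\sum\mu_n<\infty$ and $\zeta(r)\le M^*r$. We prove that the three-step mean value iteration, with nondegenerate parameters, converges weakly to a fixed point whenever $\sum\nu_n^q<\infty$ for some $q<6/5$. This replaces the usual hypothesis $\sum\nu_n<\infty$ and covers asymptotically nonexpansive mappings with constants $k_n=1+1/n$. The convergence is strong if a power of $T$ is compact. An example on an unbounded domain shows that the weak convergence statement is false for every $q>3$.

**KEYWORDS:** three-step mean value iterative scheme, modified Mann iteration, non-summable constants, random powers, convergence theorem

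## INTRODUCTION

Goebel and Kirk introduced asymptotically nonexpansive mappings, whose powers $T^n$ have Lipschitz constants $k_n\to1$ [1]. Schu approximated their fixed points by the modified Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$. He obtained weak convergence in uniformly convex spaces with Opial's condition, assuming $\sum(k_n-1)<\infty$ [2]. Tan and Xu treated spaces with a Fréchet differentiable norm [3], and García Falset et al treated spaces whose dual has the Kadec–Klee property [4]. Three-step versions are due to Xu and Noor [5], Suantai [6], and Nilsrakoo and Saejung [7]. The last of these is the following three-step mean value scheme.

**Algorithm 1** Given a convex set $C$, a mapping $T:C\to C$ and $x_1\in C$, put
$$\begin{aligned}
z_n&=(1-a_n)x_n+a_nT^nx_n,\\
y_n&=(1-b_n-c_n)x_n+c_nT^nx_n+b_nT^nz_n,\\
x_{n+1}&=(1-\alpha_n-\beta_n-\gamma_n)x_n+\gamma_nT^nx_n+\beta_nT^nz_n+\alpha_nT^ny_n,
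\end{aligned}\tag{1}$$
where all the displayed coefficients are nonnegative.

Zuo [8] applied Algorithm 1 to the total asymptotically nonexpansive mappings of Alber et al [9]. He proved weak convergence for uniformly Lipschitzian mappings in uniformly convex spaces with Opial's condition. His proof uses a fixed point, one of four control conditions, and the hypotheses $\zeta(r)\le M^*r$, $\sum\mu_n<\infty$ and $\sum\nu_n<\infty$.

Summability enters these proofs because one step may multiply the distance to a fixed point by $1+O(\nu_n)$, and the product of these factors is required to converge. Hybrid projection methods avoid the condition by changing the iteration [10]. Thianwan announced weak convergence of a projection type two-step scheme with no condition on the rate [11]. Theorem 3 below shows that no rate-free statement holds for Algorithm 1 on general closed convex sets.

Our purpose is to show that, in Hilbert spaces, the unchanged iteration converges even when that product diverges. Theorem 1 replaces $\sum\nu_n<\infty$ by $\sum\nu_n^q<\infty$ for some $q<6/5$. It also replaces the uniform Lipschitz condition by continuity, and the four control conditions by one weaker condition. To our knowledge the first improvement is new already for Schu's iteration on general closed convex sets. The proof uses the inner product, and we make no claim for other Banach spaces.

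We compare the iterates with means of random powers of $T$. A product of large powers is a single large power, so these means can be followed through many steps while paying the factor $1+O(\nu_n)$ only once. The link between Mann iterations and sums of independent random variables appears in Baillon and Bruck [12] and Cominetti et al [13]. Lemma 4(i) is a variant of Zarantonello's inequality [14]. Lemma 5 is in the spirit of the square-root estimates of Chernoff [15] and Miyadera and Oharu [16]. The main new estimate is Lemma 6.

## PRELIMINARIES

Throughout, $X$ is a real Hilbert space and $C\subset X$ is nonempty, closed and convex.

**Definition 1** A mapping $T:C\to C$ is *asymptotically nonexpansive* if each $T^n$ is $k_n$-Lipschitzian, where $1\le k_n\to1$.

**Definition 2** A mapping $T:C\to C$ is $(\{\mu_n\},\{\nu_n\},\zeta)$*-total asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\ge1).$$
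Here $\{\mu_n\}$ and $\{\nu_n\}$ are nonnegative null sequences, and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$.

For linear $T$, (1) reads $x_{n+1}=\sum_{i=0}^3p_{n,i}T^{ni}x_n$, where
$$\begin{aligned}
p_{n,0}&=1-\alpha_n-\beta_n-\gamma_n,& p_{n,1}&=\gamma_n+\beta_n(1-a_n)+\alpha_n(1-b_n-c_n),\\
p_{n,2}&=\beta_na_n+\alpha_nc_n+\alpha_nb_n(1-a_n),& p_{n,3}&=\alpha_na_nb_n .
\end{aligned}$$
These four numbers are nonnegative and have sum 1.

**Definition 3** The parameters of Algorithm 1 are *nondegenerate* if
$$\liminf_n\,(p_{n,0}p_{n,1}+p_{n,1}p_{n,2}+p_{n,2}p_{n,3})>0.\tag{2}$$

**Remark 1** For Schu's iteration, (2) says $\liminf\alpha_n(1-\alpha_n)>0$. Each control condition in Lemma 6 of Ref. 8 implies (2). Indeed, conditions (i-b), (i-c) and (ii) there bound $p_{n,1}p_{n,2}$ away from zero for large $n$. Condition (i-a) does the same for $\alpha_n$, $\beta_n$, $p_{n,0}$ and $1-c_n$. In that case, if $p_{n,1}\to0$ along a subsequence, then $a_n\to1$ and $b_n+c_n\to1$ along it, so $p_{n,2}p_{n,3}\ge\alpha_n\beta_na_n^2b_n$ stays away from zero.

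All random variables below take finitely many values. For a random point $R$ of $X$, put $\operatorname{Var}R=\mathbb E\|R-\mathbb ER\|^2$. If $R'$ is an independent copy, then
$$\mathbb E\|x-R\|^2=\|x-\mathbb ER\|^2+\operatorname{Var}R,\qquad \operatorname{Var}R=\tfrac12\mathbb E\|R-R'\|^2 .$$
We write $\operatorname{TV}(U,V)=\sup_B|\mathbb P(U\in B)-\mathbb P(V\in B)|$. We also use Hoeffding's inequality [17]: a sum of independent variables with values in intervals of lengths $\ell_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum\ell_i^2)$.

## MAIN RESULTS

**Lemma 1** *Let $T$ be as in Definition 2, with $\zeta(r)\le M^*r$, $\sum\mu_n<\infty$ and $\sum\nu_n^q<\infty$, where $q>1$. Put $\lambda=1/q$. There are $A>0$ and a nonincreasing summable sequence $\{\bar\mu_k\}$ such that*
$$\|T^kx-T^ky\|\le(1+Ak^{-\lambda})\|x-y\|+\bar\mu_k\qquad(x,y\in C,\ k\ge1).\tag{3}$$

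*Proof:* Let $k\ge2$. The set $I$ of integers in $[k/3,2k/3]$ has at least $k/6$ elements and is invariant under $i\mapsto k-i$. Estimate $T^k=T^iT^{k-i}$ by Definition 2 and average over $i\in I$. As $\{\nu_n\}$ is bounded, there is a constant $B$ with
$$\|T^kx-T^ky\|\le\Big(1+\frac Bk\sum_{i\in I}\nu_i\Big)\|x-y\|+\frac Bk\sum_{i\in I}\mu_i .$$
Hölder's inequality bounds $k^{-1}\sum_I\nu_i$ by a multiple of $k^{-\lambda}$. Put $\bar\mu_k=B\sum_{i\ge k/3}\mu_i/i$, so that $\sum\bar\mu_k\le3B\sum\mu_i$. Enlarging the constants covers $k=1$. □

The following conventions apply in Lemmas 2–7. The mapping $T:C\to C$ satisfies (3) with $5/6<\lambda<1$, we have $0\in C$ and $T0=0$, and (2) holds. Fix $\lambda'$ with
$$4\lambda/5<\lambda'<2\lambda-1.\tag{4}$$
This is possible precisely because $\lambda>5/6$. Note that $2/3<\lambda'<\lambda$.

The integer $N$ is sufficiently large, and all iteration indices lie in $[N,2N]$. Put
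$$\Lambda=\log N,\quad J=\lceil N^{\lambda}\rceil,\quad K=\lceil N^{\lambda'}\rceil,\quad H=\lceil N\sqrt K\,\Lambda\rceil,\quad L=1+AN^{-\lambda},\quad\mu=\bar\mu_N .$$
The constants in $O(\cdot)$, and the threshold for $N$, depend only on $\lambda,\lambda',A,\{\bar\mu_k\}$ and the parameters of Algorithm 1. The symbol $\tilde O(\cdot)$ allows in addition a fixed power of $\Lambda$.

We have $L=1+O(1/J)$, $N\mu\to0$, and
$$\|T^sx-T^sy\|\le L\|x-y\|+\mu\qquad(s=0\text{ or }s\ge N).\tag{5}$$
Also $\|T^sx\|=O(1+\|x\|)$ uniformly in $s\ge0$.

Let $\xi_n$ be independent variables with $\mathbb P(\xi_n=i)=p_{n,i}$, and set
$$Z_{j,m}=\sum_{j\le n<m}n\xi_n,\qquad r_n=\|T^nx_n-x_n\| .$$
Each $Z_{j,m}$ is either $0$ or at least $N$. By (2), $\mathbb E\xi_n$ is bounded away from zero.

**Lemma 2** *Let $Z=Z_{j,m}$ and $l=m-j\ge0$. Then:*

(i) $\operatorname{TV}(Z,Z+m)=O(\Lambda(l+1)^{-1/2})$.

(ii) *If $l\ge N^{2/3}$, then for every integer $k\ge0$,*
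$$\operatorname{TV}(Z,Z+k)=O\Big(\frac{\Lambda k}{N\sqrt l}+\frac{\Lambda N}{l^{3/2}}\Big),\qquad\max_t\mathbb P(Z=t)=O\Big(\frac{\Lambda}{N\sqrt l}\Big).$$

(iii) *If $l\le2K$, then $\mathbb P(|Z-\mathbb EZ|>H)\le N^{-10}$.*

*Proof:* Part (iii) follows from Hoeffding's inequality. For the rest we may assume $l\ge2$. Write $Z=jZ'+Z''$, where $Z'=\sum_{i=0}^{l-1}\xi_{j+i}$ and $Z''=\sum_{i=0}^{l-1}i\xi_{j+i}$. Below, $c$ denotes positive constants.

By (2),
$$|\mathbb Ee^{2\pi\mathrm is\xi_n}|^2=1-\sum_{i,i'}p_{n,i}p_{n,i'}\big(1-\cos2\pi s(i-i')\big)\le e^{-c\operatorname{dist}(s,\mathbb Z)^2}.$$
So $\varphi(s,t)=\mathbb Ee^{2\pi\mathrm i(sZ'+tZ'')}$ satisfies $|\varphi|\le e^{-c\Sigma}$, where $\Sigma=\sum_{i=0}^{l-1}\operatorname{dist}(s+it,\mathbb Z)^2$.

Let $|s|,|t|\le1/2$ and $d=\lfloor\min\{l/2,1/(2|t|)\}\rfloor$. Comparing the terms with indices $i$ and $i+d$ gives $(l-d)d^2t^2\le4\Sigma$. Hence $\Sigma\ge c\min\{l,l^3t^2\}$. Also $ls^2\le2\Sigma+2l^3t^2$. Therefore
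$$|\varphi(s,t)|\le e^{-cl}+e^{-c(ls^2+l^3t^2)}.$$

By Fourier inversion, the mass function of $(Z',Z'')$ is $O(l^{-2})$. By Parseval's identity, its differences under unit shifts of the first and second coordinates have $\ell^2$ norms $O(l^{-3/2})$ and $O(l^{-5/2})$, respectively. By Hoeffding's inequality, all but $N^{-10}$ of its mass lies in a rectangle with sides $2\Lambda l^{1/2}$ and $2\Lambda l^{3/2}$. The Cauchy–Schwarz inequality now bounds the $\ell^1$ norms of the two differences by $O(\Lambda l^{-1/2})$ and $O(\Lambda l^{-3/2})$. Thus, for integers $k',k''\ge0$,
$$\operatorname{TV}(Z,Z+k'j+k'')=O(\Lambda k'l^{-1/2}+\Lambda k''l^{-3/2}).$$

Taking $(k',k'')=(1,l)$ gives (i). Dividing $k$ by $j$ with remainder gives the first bound in (ii). For the second, an equation $jZ'+Z''=t$ has $O(1+\Lambda l^{3/2}/N)$ integer solutions in the rectangle, each of mass $O(l^{-2})$. □

We next measure the energy dissipated in step $n$. Write $S=T^n$ and omit the index $n$ from the parameters. A *configuration* is a tuple $v=(v_0,v_1,v_2,v_3,v_0',v_1',v_2')\in X^7$ such that
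$$\begin{aligned}v_1&=(1-a)v_0+av_0',\\ v_2&=(1-b-c)v_0+cv_0'+bv_1',\\ v_3&=(1-\alpha-\beta-\gamma)v_0+\gamma v_0'+\beta v_1'+\alpha v_2'.\end{aligned}\tag{6}$$
Let $\sigma_i(v)$ be the mean squared distance from $v_i$ to the vectors on the right of its equation, weighted by their coefficients. Put
$$\omega_3=1,\quad\omega_2=\alpha,\quad\omega_1=\beta+\alpha b,\quad\omega_0=\gamma+\alpha c+\omega_1a,\qquad Q(v)=\sum_{i=1}^3\omega_i\sigma_i(v).$$
All $\omega_i$ lie in $[0,1]$, and $Q$ is a nonnegative quadratic form.

In the $i$th equation of (6), $\|v_i\|^2+\sigma_i(v)$ is the weighted mean of the squared norms on the right. Multiplying by $\omega_i$ and adding gives
$$\|v_3\|^2+Q(v)=\|v_0\|^2+\sum_{i=0}^2\omega_i\big(\|v_i'\|^2-\|v_i\|^2\big).\tag{7}$$
The iterates form the configuration $u=(x_n,z_n,y_n,x_{n+1},Sx_n,Sz_n,Sy_n)$. Define $D_n=Q(u)$.

We shall use the following random selection. Starting from $u_i$, choose a term on the right of its equation with probability equal to its coefficient. If the term is $Su_h$, continue from $u_h$. Stop on reaching $u_0$. Let $\xi^{(i)}$ be the number of factors $S$ met. Then $\xi^{(0)}=0$, and $\xi^{(3)}$ has the law of $\xi_n$. Starting from $u_3$, the $i$th equation is used with probability $\omega_i$.

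**Lemma 3** (i) *If $\|x_n\|\le2$, then $\|x_{n+1}\|^2+D_n\le\|x_n\|^2+O(1/J)$.*

(ii) $r_{n+2}^2=O(D_n+D_{n+1}+\mu^2)$.

*Proof:* Part (i) follows from (5) and (7).

For (ii), put $\delta_n=\sqrt{D_n}+\mu$. Applying the triangle inequality and (5) along the random selection, which has at most three stages, gives
$$\sum_{i=0}^3p_{n,i}\|x_{n+1}-S^ix_n\|^2=O(\delta_n^2).$$
By (2), two consecutive weights are bounded below by a positive constant. So for some $i$, the point $x_{n+1}$ is within $O(\delta_n)$ of both $S^ix_n$ and $S^{i+1}x_n$. In particular, $\|T^nx_{n+1}-x_{n+1}\|=O(\delta_n)$.

Let $x=x_{n+2}$. In the same way, $\|T^{n+1}x-x\|=O(\delta_{n+1})$, and $x$ is within $O(\delta_{n+1})$ of some $T^{(n+1)i'}x_{n+1}$. Since powers of $T$ commute, $\|T^nx-x\|=O(\delta_n+\delta_{n+1})$. Finally,
$$r_{n+2}\le\|T^{n+2}x-T^{n+2}T^nx\|+\|T^{2(n+1)}x-x\|=O(\delta_n+\delta_{n+1}).\qquad\square$$

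For a random point $R$ of $C$ and $s\ge N$, put
$$\Delta(R,s)=\max\big\{0,\ L^2\operatorname{Var}R+2L\mu\sqrt{\operatorname{Var}R}-\operatorname{Var}T^sR\big\}.$$

**Lemma 4** (i) *For $x\in C$,*
$$\|T^sx-\mathbb ET^sR\|^2\le(L\|x-\mathbb ER\|+\mu)^2+\Delta(R,s).$$

(ii) *Let $R_i=S^{\xi^{(i)}}R$, with $\xi^{(i)}$ independent of $R$, and let $\Delta_n=\sum_{i=0}^2\Delta(R_i,n)$. There are $D_n',D_n''\ge0$ such that $D_n\le2D_n'+2D_n''$ and*
$$\|x_{n+1}-\mathbb ER_3\|^2+D_n'\le(1+O(1/J))\|x_n-\mathbb ER\|^2+O(J\mu^2+\Delta_n),\tag{8}$$
$$D_n''\le\operatorname{Var}R_3-\operatorname{Var}R+\Delta_n.\tag{9}$$

*Proof:* Put $e=\|x-\mathbb ER\|$. By (5) and Minkowski's inequality,
$$\|T^sx-\mathbb ET^sR\|^2+\operatorname{Var}T^sR\le\big(L\sqrt{e^2+\operatorname{Var}R}+\mu\big)^2 .$$
Expanding and using $\sqrt{e^2+\operatorname{Var}R}\le e+\sqrt{\operatorname{Var}R}$ proves (i).

For (ii), the laws of $R_i$ and $SR_i$ satisfy (6) as mixtures. Hence $v_i=\mathbb ER_i$ and $v_i'=\mathbb ESR_i$ form a configuration. Put $D_n'=Q(u-v)$ and $D_n''=Q(v)$. Then $D_n\le2D_n'+2D_n''$.

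By (i) and the inequality $2\mu t\le t^2/J+J\mu^2$,
$$\|u_i'-v_i'\|^2\le(1+O(1/J))\|u_i-v_i\|^2+O(J\mu^2+\Delta_n).$$
Convexity then gives, successively for $i=0,1,2$,
$$\|u_i-v_i\|^2=O(\|u_0-v_0\|^2+J\mu^2+\Delta_n).$$
Now (7), applied to $u-v$, gives (8).

The mixture relations also give $\mathbb E\|R_3\|^2=\mathbb E\|R\|^2+\sum_{i=0}^2\omega_i(\mathbb E\|SR_i\|^2-\mathbb E\|R_i\|^2)$. Subtracting (7) for $v$ yields
$$Q(v)=\operatorname{Var}R_3-\operatorname{Var}R+\sum_{i=0}^2\omega_i(\operatorname{Var}R_i-\operatorname{Var}SR_i),$$
which implies (9). □

Put $K_0=K\lceil\Lambda\rceil^5$. The next lemma shows that a stretch with little dissipation ends at a point that is almost fixed by many powers of $T$.

**Lemma 5** *Let $j\ge N+K_0+2$, and suppose that $\|x_n\|\le2$ for $j-K_0\le n\le j$. Then*
$$\max_{N\le k\le5H}\|T^kx_j-x_j\|=\tilde O\bigg(\Big(\sum_{n=j-K_0-2}^{j-1}D_n\Big)^{1/2}+\frac KJ\bigg).\tag{10}$$

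*Proof:* Put $i=j-K_0$ and $f_n=\mathbb E\|x_n-T^{Z_{i,n}}x_i\|$, so that $f_i=0$. Fix $n\in[i,j)$. For $0\le k\le3$, set
$$F_k(v)=\mathbb E\|v-T^{Z_{i,n}+kn}x_i\|,\qquad h_k=F_k(x_n)-F_0(x_n),$$
and let $\epsilon_n=\Lambda(r_n+\mu)(n-i+1)^{-1/2}+1/J$.

Each of the seven entries $v$ of $u$ is within $O(r_n+\mu)$ of $x_n$. Thus the function $w\mapsto\|v-w\|-\|x_n-w\|$ is uniformly $O(r_n+\mu)$. Lemma 2(i) therefore gives
$$F_k(v)=F_0(v)+h_k+O(\epsilon_n).\tag{11}$$

For $v\in\{x_n,z_n,y_n\}$ and $k\le2$, (5) gives $F_{k+1}(Sv)\le F_k(v)+O(1/J)$. With $h=\max_{k\le2}(h_{k+1}-h_k)$, it follows from (11) that
$$F_0(Sv)\le F_0(v)-h+O(\epsilon_n).$$
Using the convexity of $F_0$ in the three lines of (1), we obtain in turn, for $t=1,2,3$,
$$F_0(u_t)\le F_0(x_n)-h\,\mathbb E\xi^{(t)}+O(\epsilon_n).$$
Since $h_k\le kh$, another use of (11) gives
$$f_{n+1}=\sum_kp_{n,k}F_k(x_{n+1})\le f_n+O(\epsilon_n).$$
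Sum over $n$, and apply the Cauchy–Schwarz inequality and Lemma 3(ii). This bounds $f_j$ by the right side of (10).

Let $Z=Z_{i,j}$ and $B=\{t:\|x_j-T^tx_i\|\le4f_j\}$. Markov's inequality gives $\mathbb P(Z\in B)\ge3/4$. For $N\le k\le5H$, Lemma 2(ii) gives $\operatorname{TV}(Z,Z+k)=O(\Lambda^{-1/2})\le1/4$. Hence there is $t$ with $t\in B$ and $t+k\in B$. Then
$$\|T^kx_j-x_j\|\le\|T^kx_j-T^{t+k}x_i\|+\|T^{t+k}x_i-x_j\|\le4(L+1)f_j+\mu.\qquad\square$$

Over $J$ steps, Lemma 3(i) allows $\|x_n\|^2$ to grow by a constant. Starting from an almost fixed point, the growth is much smaller.

**Lemma 6** *Let $j\le m\le j+2J$, $\|x_j\|\le2$ and $K/J\le W\le1$. Suppose that $\|T^kx_j-x_j\|\le W$ for $N\le k\le5H$. Then*
$$\|x_m\|^2+\frac12\sum_{n=j}^{m-1}D_n\le\|x_j\|^2+O(J\mu)+\tilde O(W).$$

*Proof:* Put $\eta=WK^{-1/4}$ and $M=\lceil3J/K\rceil$. Since $\lambda<5\lambda'/4$, the ratio $M\eta/W$ is bounded by a negative power of $N$. Also $\mu\le1/J\le W/K\le\eta$.

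*Step 1: a monotone quantity that controls $\Delta$.* For $w\in C$, real $t\ge N$ and integers $k\ge0$, put
$$d_w(t,k)=\sup_{s\in\mathbb N,\ s\ge t}\|T^sw-T^{s+k}w\|,\qquad G_w(t)=\frac1H\sum_{k=0}^{4H}d_w(t,k)^2 .$$
Both are nonincreasing in $t$. Comparing $T^sx_j$ and $T^{s+k}x_j$ with $T^{s+k+N}x_j$ gives $d_{x_j}(N,k)\le2(LW+\mu)$ for $k\le4H$. Hence $G_{x_j}(N)=O(W^2)$.

Call $w$ *admissible* if $\|w\|\le3$ and $G_w(N)^{1/2}\le G_{x_j}(N)^{1/2}+W$. Call a random integer $U\ge0$ *spread at* $\tau\ge N$ if
$$\mathbb P(U\notin[\tau,\tau+4H])\le N^{-10},\qquad\max_t\mathbb P(U=t)\le\Lambda^3/H .$$
We claim that for such $w$ and $U$, and every $s\ge N$,
$$\Delta(T^Uw,s)=\tilde O\Big(\frac1H\sum_{\tau\le t\le\tau+4H}\big[G_w(t)-G_w(t+s+N)\big]+\frac{W^2}J+\mu W\Big),\tag{12}$$
where the sum is over integers.

Let $U'$ be an independent copy of $U$. The pair $(t,k)=(\min\{U,U'\},|U-U'|)$ takes each value with probability $\tilde O(H^{-2})$. It lies in $[\tau,\tau+4H]\times[0,4H]$ except with probability at most $2N^{-10}$. The orbit of $w$ is $O(1)$, so the exceptional event contributes $O(N^{-10})=O(W^2/J)$ to the expectations below.

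Write $g(t,k)=\|T^tw-T^{t+k}w\|$. For $t\ge N$, both $g(t,k)$ and $g(t+s,k)$ are at most $d_w(N,k)$. Thus $\operatorname{Var}T^Uw$ and $\operatorname{Var}T^{U+s}w$ are $\tilde O(W^2)$.

By (5), $d_w(t+s+N,k)\le Lg(t+s,k)+\mu$. Consequently,
$$\begin{aligned}g(t,k)^2-g(t+s,k)^2\le{}&d_w(t,k)^2-d_w(t+s+N,k)^2\\&+O\big(g(t+s,k)^2/J+\mu g(t+s,k)+\mu^2\big).\end{aligned}$$
The difference of the two $d_w^2$ terms is nonnegative, so its expectation can be estimated by the upper bound on the law of $(t,k)$. The expectation of the last term is $\tilde O(W^2/J+\mu W)$. The same bound holds for $(L^2-1)\operatorname{Var}T^Uw+2L\mu(\operatorname{Var}T^Uw)^{1/2}$. This proves (12).

*Step 2: blocks and base points.* We divide $[j,m]$ into blocks $[i,i']$, each with an admissible base point $w$. The first block starts at $i=j$ and has $w=x_j$.

Given $i$ and $w$, put $\tau_n=\mathbb EZ_{i,n}$. The increments of $\tau_n$ are at least a fixed positive multiple of $N$. If $m-i\le2K$, put $i'=m$ and stop.

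Otherwise, consider the intervals $[\tau_n-H,\tau_n+10H]$ for $i+K\le n\le i+2K$. They lie in $[N,\infty)$, and each point belongs to $O(H/N)$ of them. Since $G_w$ is monotone, we can choose $i'\in[i+K,i+2K]$ such that $\tau=\tau_{i'}$ satisfies
$$G_w(\tau-H)-G_w(\tau+10H)=O\Big(\frac{W^2H}{NK}\Big)=\tilde O(\eta^2).\tag{13}$$
With $Z=Z_{i,i'}$, the next base point is $w'=\mathbb ET^Zw\in C$.

By Lemma 2, $Z$ is spread at $\tau-H$. Lemma 4(i), (12) and (13) give
$$\|T^sw'-\mathbb ET^{Z+s}w\|=\tilde O(\eta)\qquad(N\le s\le5H).\tag{14}$$
For $N\le s<2N$ and $k\le4H$, it follows that
$$\|T^sw'-T^{s+k}w'\|\le d_w(\tau-H,k)+\tilde O(\eta).$$
Applying $T^{s-N}$ to the case $s=N$ extends this to all $s\ge2N$, with an additional error $O(1/J)=O(\eta)$. Therefore
$$G_{w'}(N)^{1/2}\le G_w(\tau-H)^{1/2}+\tilde O(\eta),\qquad\|w'\|\le L\|w\|+\mu.\tag{15}$$

There are at most $M$ blocks. For large $N$, the accumulated error $\tilde O(M\eta)$ is less than $W$, and $M/J\to0$. So (15) shows by induction that every base point is admissible. Moreover, (13) and (15) give, for every block but the last,
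$$G_w(N)-G_w(\tau_{i'}+10H)\le G_w(N)-G_{w'}(N)+\tilde O(\eta W).\tag{16}$$

*Step 3: the total loss of variance.* Let $Y$ be uniform on the integers of $[2H,3H)$ and independent of all other variables. In a block $[i,i']$ with base point $w$, put
$$R^{(n)}=T^{Y+Z_{i,n}}w\qquad(i\le n\le i').$$
For $i\le n<i'$, apply Lemma 4(ii) with $R=R^{(n)}$. Then $R_3$ has the law of $R^{(n+1)}$. The exponents of $R_0,R_1,R_2$ are spread at $\tau_n+H$, by Lemma 2(iii) and the uniformity of $Y$.

Use (12) with $s=n\le2N$. Each integer belongs to $O(H/N)$ of the intervals $[\tau_n+H,\tau_n+5H]$. So the $G_w$ terms, summed over the block, contribute
$$\tilde O\Big(\frac1N\sum_{H\le t\le\tau_{i'}+5H}[G_w(t)-G_w(t+3N)]\Big)=\tilde O\big(G_w(N)-G_w(\tau_{i'}+10H)\big).$$
These bounds telescope by (16), and the last block contributes $\tilde O(W^2)$. Including the other terms of (12), we obtain
$$\sum_{n=j}^{m-1}\Delta_n=\tilde O(W^2+J\mu W)\le(J\mu)^2+\tilde O(W^2).\tag{17}$$

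*Step 4: comparison with the iterates.* Consider the errors $e=\|x_n-\mathbb ER^{(n)}\|$, counting both values at a common endpoint of two blocks. Initially $e\le W$. Within a block, $e$ obeys (8).

At a change of block, the mean passes from $\mathbb ET^{Y+Z}w$ to $\mathbb ET^Yw'$. By (14), it moves by $\tilde O(\eta)$. So $e^2$ is replaced by at most $(1+1/M)e^2+\tilde O(M\eta^2)$.

There are at most $2J$ factors $1+O(1/J)$ and at most $M$ factors $1+1/M$, and their product is $O(1)$. Iterating these inequalities and using (17) gives
$$\max e^2+\sum_{n=j}^{m-1}D_n'=O((J\mu)^2)+\tilde O(W^2).\tag{18}$$

In each block, $R^{(i')}=T^{Z_{i,i'}}R^{(i)}$. A single application of (5) gives $\mathbb E\|R^{(i')}\|^2\le\mathbb E\|R^{(i)}\|^2+O(1/J)$. Summing (9) over the block therefore yields
$$\sum_{n=i}^{i'-1}D_n''\le\|\mathbb ER^{(i)}\|^2-\|\mathbb ER^{(i')}\|^2+O(1/J)+\sum_{n=i}^{i'-1}\Delta_n .$$
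Now sum over the blocks. All the means are $O(1)$, so the changes of block cost $\tilde O(M\eta)=O(W)$. The terms $O(1/J)$ also total $O(M\eta)$. By (18), the first and last means are within $O(J\mu)+\tilde O(W)$ of $x_j$ and $x_m$, respectively. Using (17), $J\mu\le1$ and $W\le1$, we get
$$\sum_{n=j}^{m-1}D_n''\le\|x_j\|^2-\|x_m\|^2+O(J\mu)+\tilde O(W).$$
Together with (18) and $D_n\le2D_n'+2D_n''$, this proves the lemma. □

**Lemma 7** *There is $\delta>0$, depending only on $\lambda$ and $\lambda'$, such that $\|x_N\|\le1$ implies*
$$\|x_m\|^2+\frac14\sum_{n=N}^{m-1}D_n\le\|x_N\|^2+O(N^{-\delta}+N\bar\mu_N)\qquad(N\le m\le2N).$$

*Proof:* We use induction on $m$. The error term tends to zero with $N$. So the induction hypothesis and Lemma 3(i) give $\|x_n\|\le2$ for $N\le n\le m$. This is the only use of that hypothesis.

Put $J_1=\lfloor\sqrt{JK}\rfloor$. If $m\le N+J_1$, summing Lemma 3(i) gives the assertion, with error $O((K/J)^{1/2})$.

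Otherwise, let $I_0=[N,N+J_1)$. Let $I_l=[N+lJ,N+(l+1)J)$, for $1\le l\le l_*$, be all the intervals of this form contained in $[N,m)$, with $l_*=0$ if there are none. By Lemma 3(i), $E_l=\sum_{n\in I_l}D_n=O(1)$.

Each $I_l$ contains an interval $[j_l-K_0-2,j_l)$ on which the sum of $D_n$ is $O(E_lK_0/|I_l|)$. By Lemma 5, the hypothesis of Lemma 6 holds at $j_l$ with
$$W_l=\tilde O\big((KE_l/|I_l|)^{1/2}+K/J\big),\qquad K/J\le W_l\le1 .$$

Consecutive members of $j_0,\dots,j_{l_*},m$ differ by at most $2J$. Apply Lemma 3(i) from $N$ to $j_0$, and Lemma 6 between these consecutive members. The term $\tilde O(W_0)$ is $\tilde O((K/J)^{1/4})$. For $l\ge1$, the arithmetic–geometric mean inequality bounds the term $\tilde O(W_l)$ by $E_l/4+\tilde O(K/J)$. As $l_*+1=O(N/J)$, addition gives
$$\|x_m\|^2+\frac14\sum_{n=N}^{m-1}D_n\le\|x_N\|^2+O(N\mu)+\tilde O\big((K/J)^{1/4}+NK/J^2\big).$$
By (4), the last term is $O(N^{-\delta})$ for some $\delta>0$. □

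**Theorem 1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $T:C\to C$ be a continuous $(\{\mu_n\},\{\nu_n\},\zeta)$-total asymptotically nonexpansive mapping with a fixed point. Suppose that*

(i) *$\sum\mu_n<\infty$, and $\sum\nu_n^q<\infty$ for some $0<q<6/5$;*

(ii) *there is $M^*>0$ such that $\zeta(r)\le M^*r$ for all $r\ge0$;*

(iii) *the parameters of Algorithm 1 satisfy (2).*

*Then $\lim\|x_n-p\|$ exists for every fixed point $p$, $\sum\|T^nx_n-x_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof:* We may assume $1<q<6/5$. Lemma 1 gives (3) with $5/6<\lambda<1$.

Let $p$ be a fixed point and put $\Phi_n=1+\|x_n-p\|^2$. Given a large $N$, translate $p$ to $0$ and divide all vectors by $\max\{1,\|x_N-p\|\}$. This preserves (3), so Lemma 7 applies. In the original scale it gives
$$\Phi_m+\frac14\sum_{n=N}^{m-1}D_n\le(1+\varepsilon_N)\Phi_N\qquad(N\le m\le2N),$$
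where $\varepsilon_N=O(N^{-\delta}+N\bar\mu_N)$.

Since $N\bar\mu_N\le2\sum_{N/2<i\le N}\bar\mu_i$, the sums $\sum_{k\ge0}\varepsilon_{2^kN}$ are finite and tend to zero as $N\to\infty$. Iterating over $N,2N,4N,\dots$ gives
$$\sup_{m\ge N}\Big(\Phi_m+\frac14\sum_{n=N}^{m-1}D_n\Big)\le(1+o(1))\Phi_N .$$
Hence $\{\Phi_n\}$ is bounded, $\limsup\Phi_n\le\liminf\Phi_n$, and $\sum D_n<\infty$. Lemma 3(ii), with $N=n$, now gives $\sum r_n^2<\infty$.

In particular, $\|x_{n+1}-x_n\|=O(r_n+\bar\mu_n)\to0$. For fixed $k$, comparison with $x_{n+k}$ shows that $\|T^{n+k}x_n-x_n\|\to0$. Comparing $T^kx_n$ with $T^kT^nx_n$ then gives
$$\limsup_n\|T^kx_n-x_n\|\le\bar\mu_k .$$

Let $w\in C$ be a weak cluster point of $\{x_n\}$. Choose a subsequence converging weakly to $w$ along which $\|x_n-w\|$ has a limit $\rho$. Along this subsequence,
$$\rho^2+\|T^kw-w\|^2=\lim\|x_n-T^kw\|^2\le\big((1+Ak^{-\lambda})\rho+2\bar\mu_k\big)^2 .$$
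Thus $T^kw\to w$, and continuity gives $Tw=w$.

We finish by Opial's argument [18]. If $w$ and $w'$ are weak cluster points, both are fixed. So $\|x_n-w\|^2-\|x_n-w'\|^2$ converges, and hence so does $\langle x_n,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, so $w=w'$. The bounded sequence $\{x_n\}$ therefore converges weakly. □

**Corollary 1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be asymptotically nonexpansive with a fixed point. Suppose that $k_n=1+O(n^{-\lambda})$ for some $\lambda>5/6$. If $\alpha_n\in[0,1]$ and $\liminf\alpha_n(1-\alpha_n)>0$, then the sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ converges weakly to a fixed point.*

*Proof:* Apply Theorem 1 with $\mu_n=0$, $\nu_n=k_n-1$, $\zeta(r)=r$ and $1/\lambda<q<6/5$. □

**Remark 2** The class of mappings in Theorem 1 is strictly larger than the summable class. Put $\rho_0=1$ and $\rho_k=1+1/k$ for $k\ge1$. On $\ell^2$, define $(Tx)_0=0$ and $(Tx)_{k+1}=(\rho_{k+1}/\rho_k)|x_k|$. The Lipschitz constant of $T^n$ is exactly $1+1/n$, so Theorem 1 applies. Since $T$ is positively homogeneous, every choice of data in Definition 2 with $\zeta(r)\le M^*r$ has $M^*\nu_n\ge1/n$.

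**Theorem 2** *In addition to the hypotheses of Theorem 1, suppose that some power $T^k$ maps bounded subsets of $C$ to relatively compact sets. Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof:* By (3) and Theorem 1, $\{T^{n-k}x_n\}_{n>k}$ is bounded. So $\{T^nx_n\}$ is relatively compact. Since $r_n\to0$, so is $\{x_n\}$. Its weak convergence is therefore strong. □

The last result shows that the exponent $q$ cannot be arbitrary.

**Theorem 3** *There are a real Hilbert space $X$, an asymptotically nonexpansive mapping $T:X\to X$ with $T0=0$, a point $x_1$ and a sequence $\alpha_n\in[1/4,3/4]$ such that $\sum(k_n-1)^q<\infty$ for every $q>3$, but the sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ is unbounded.*

*Proof:* The notation here is independent of Lemmas 2–7. Let $X$ be the Hilbert sum of real planes $\mathbb C$, indexed by $j\ge j_0$, where $j_0$ is large. In the $j$th plane put
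$$N=100^j,\quad\omega=2\pi10^{-j},\quad\varepsilon=j\omega,\quad\theta=\omega/N,\quad\kappa=\omega^2/N,\quad g(\phi)=\varepsilon\operatorname{dist}(\phi,\omega\mathbb Z).$$
The function $g$ is $2\pi$-periodic. Define $T_j$, together with its powers, by
$$T_j^n(\rho e^{\mathrm i\phi})=\rho\,e^{g(\phi+n\theta)-g(\phi)-n\kappa}\,e^{\mathrm i(\phi+n\theta)},$$
and let $T=\bigoplus_jT_j$.

The function $g(\phi+n\theta)-g(\phi)$ is $2\varepsilon$-Lipschitzian and has modulus at most $\varepsilon\omega/2$. Differentiation in polar coordinates bounds the Lipschitz constant of $T_j^n$ by
$$(1+2\varepsilon)e^{\varepsilon\omega/2-n\kappa}\le e^{3\varepsilon-n\kappa}.$$
This exceeds 1 only if $n<3\varepsilon/\kappa\le j1000^j$. In that case $\varepsilon=O(n^{-\lambda})$ for each fixed $0<\lambda<1/3$, uniformly in $j$. Thus we can take $k_n=1+O(n^{-\lambda})$ for all such $\lambda$.

The windows $[3N,43N)$ belonging to different $j$ are disjoint. Put $\alpha_n=1/2$ outside them. We choose the remaining $\alpha_n$, and the coordinates of $x_1$, by induction on $j$. Write $w_n$ for the $j$th coordinate of $x_n$ and $\phi_n$ for its argument.

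Let $n<43N$ and $w_n\ne0$. The angle between $w_n$ and $T_j^nw_n$ is $n\theta\le43\omega$, which is small. Projecting onto the direction of $w_n$ and using the arithmetic–geometric mean inequality gives
$$\log\frac{|w_{n+1}|}{|w_n|}\ge\alpha_n\big(g(\phi_n+n\theta)-g(\phi_n)\big)-O(\omega^2).\tag{19}$$

The $\alpha_n$ with $n<3N$ have already been chosen. Each of these steps adds to the argument a continuous periodic function of the argument, so it maps arguments onto arguments. We can therefore choose $w_1$ with $|w_1|=1/j$ and $\phi_{3N}\in\omega\mathbb Z$.

For $3N\le n<43N$, let $l$ be an integer nearest to $n/(2N)$, and choose $\alpha_n$ so that $\phi_{n+1}=\phi_n+l\omega$. The fraction $l\omega/(n\theta)$ lies in $[1/3,2/3]$. As $j\to\infty$, we have $n\theta\to0$ and $|T_j^nw_n|/|w_n|\to1$ uniformly in the window. So $\alpha_n$ differs from this fraction by $o(1)$, and $\alpha_n\in[1/4,3/4]$ when $j_0$ is large.

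Throughout the window, $\phi_n\in\omega\mathbb Z$, so the difference of the $g$ terms in (19) equals $g(n\theta)$. The sum of $g(n\theta)$ over $N$ consecutive indices is $N\varepsilon\omega/4$. Summing (19) gives
$$\log\frac{|w_{43N}|}{|w_1|}\ge-\frac32N\varepsilon\omega+\frac14\cdot40\cdot\frac{N\varepsilon\omega}4-O(N\omega^2)=4\pi^2j-O(1).$$
Since $\sum j^{-2}<\infty$, the chosen coordinates define a point $x_1\in X$. Its iterates satisfy $\|x_{43\cdot100^j}\|\to\infty$. □

**Remark 3** By Theorems 1 and 3, the supremum of the exponents $q$ for which Theorem 1 holds lies in $[6/5,3]$. We have not determined its exact value, nor whether some $q>1$ works in uniformly convex spaces other than Hilbert spaces.
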